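# Multilevel Splitting with Self-Drawn Levels for Cooperative Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a time-homogeneous process on the line, adaptive multilevel splitting estimates a rare event probability with no knowledge of the dynamics. In higher dimension, or with time-dependent dynamics, it needs an importance function, and a poor choice can ruin it. We determine how much of the one-dimensional guarantee survives for increasing events of cooperative diffusions on a finite time interval. The coefficients are bounded, Lipschitz and time-dependent, and each coordinate has its own nondegenerate noise. Our algorithm uses no importance function, because its levels are drawn by earlier trajectories. It is unbiased, and it satisfies one non-asymptotic error bound over the whole class. Given the order of magnitude of the probability $\alpha$ and a small enough time step, a fixed relative error costs the simulated time of $\log^{O(1)}(1/\alpha)$ trajectories in dimensions one and two. In each fixed dimension $d\ge3$ it costs $\alpha^{-1/2}$ trajectories, up to logarithms. The constants do not depend on the coefficients. In the worst case, no black-box algorithm improves the exponent $1/2$. Without cooperativity, none improves the exponent $1$ of naive Monte Carlo, even in the plane. The planar bound rests on a new correlation inequality.

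**Keywords:** Correlation inequalities; Importance function; Monotone processes; Multilevel splitting; Rare events.

**Mathematics Subject Classification:** 65C05; 65C35; 60E15; 60J60.

## 1. INTRODUCTION

Consider a diffusion $(X_t)_{0\le t\le T}$ in $\mathbb R^d$, started from $x_0$, with
$$dX^i_t=b_i(t,X_t)\,dt+\sigma_i(t,X^i_t)\,dW^i_t,\qquad 1\le i\le d,$$
where the $W^i$ are independent Brownian motions. We can simulate $X$, but we know nothing about its coefficients beyond the following.

**Hypothesis ($\mathscr H$).** The functions $b_i$ and $\sigma_i$ are bounded and Lipschitz in $(t,x)$, and $\inf\sigma_i>0$. The drift is *cooperative*: $b_i$ is nondecreasing in $x^j$ for every $j\ne i$.

The bounds and Lipschitz constants are arbitrary. In particular, the noise may be as small, and the time scales as far apart, as one likes. Cooperativity is automatic when $d=1$. For a gradient drift, it means that the interactions are ferromagnetic.

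We write $x\le y$ when $x^i\le y^i$ for all $i$. We denote by $x\vee y$ the coordinatewise maximum, and put ${\uparrow}x=\{y:y\ge x\}$. An *up-set* is a set that contains ${\uparrow}x$ whenever it contains $x$, and a *down-set* is the complement of an up-set.

Let $A$ be a closed down-set, possibly empty, with $x_0\notin A$, and let $\zeta$ be its hitting time. A *target* is a closed set $B\subset[0,T]\times\mathbb R^d$ whose sections at fixed times are up-sets. Let $\tau_B$ be the first time at which $(t,X_t)\in B$, with $\inf\emptyset=\infty$. We want to estimate
$$\alpha=\mathbb P(\tau_B<\zeta).$$
Reaching a high barrier before $0$ within time $T$ is an example. So is exceeding a threshold at the final time.

Naive Monte Carlo needs about $1/\alpha$ trajectories. Cérou and Guyader [7] showed that, for a time-homogeneous process on the line, a splitting algorithm can place its own levels at empirical quantiles. Its asymptotic relative variance is of order $\log(1/\alpha)$, whatever the process. They also singled out the difficulty in higher dimension, which is to find a criterion that measures progress towards the rare event.

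We show that under ($\mathscr H$) no such criterion has to be supplied, and we determine the price of doing without it. We measure cost by the expected total simulated time, in units of $T$. For a fixed relative error and a small enough time step, the worst-case cost is
$$\begin{cases}\log^{O(1)}(1/\alpha)&\text{under }(\mathscr H),\ d\le2,\\[2pt] \alpha^{-1/2+o(1)}&\text{under }(\mathscr H),\ d\ge3\text{ fixed},\\[2pt] \alpha^{-1+o(1)}&\text{without cooperativity},\ d\ge2.\end{cases}$$
One algorithm achieves the first two lines. It needs only the order of magnitude of $\alpha$, and it uses trajectories only by comparing their coordinates. Its error bound holds in every dimension and for every time step. Thus, on a hard problem, it becomes expensive but remains reliable.

Section 2 presents the algorithm, and Section 3 bounds its error. Section 4 expresses its cost through a quantity that we call the width of the process. Section 5 bounds the width by means of a correlation inequality. Section 6 gives the lower bounds, and Section 7 discusses earlier work.

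## 2. THE ALGORITHM

The parameters are integers $K\ge3$ and $N\ge1$, and a time step $h$ such that $T/h$ is an integer. The smallest probability of interest is $2^{-K}$. We put
$$t_i=ih,\qquad n=512K,\qquad R=4K.$$
Trajectories are frozen at time $\zeta$. As in [7], they are observed continuously. Filtrations are complete and right-continuous.

A *level* $G$ consists, for each $i$, of down-sets $G^i(t)\supset A$, $t\in[t_i,t_{i+1}]$, such that $\{(t,x):x\in G^i(t)\}$ is closed. We denote by $\Gamma$ the union over $i$ of these closed sets.

Let $G_0\subset\dots\subset G_{k-1}$ be nested levels with $x_0\in G_0^0(0)$. The *index* of a trajectory at time $t\in[t_i,t_{i+1})$ is the number of levels that it has left since $t_i$:
$$\ell_t=\#\{j<k:e^i_j\le t\},\qquad e_j^i=\inf\{s\in[t_i,t_{i+1}]:X_s\notin G^i_j(s)\}.$$
We set $\ell_{0-}=0$ and $\ell_T=\ell_{T-}$. The index can decrease only at the times $t_i$. Since levels are closed and paths are continuous,
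$$\min(\ell_{t-},\ell_t)\le j<k\quad\Longrightarrow\quad(t,X_t)\in\Gamma_j.\tag{1}$$

A *run of depth $k$* starts with one particle at $x_0$ and follows the RESTART rule [24]. When the index of a particle passes from $j-1$ to $j$, the particle produces one clone. The clone inherits its past and then moves independently. It is deleted as soon as its own index falls below $j$. An increase by several units is treated one unit at a time, with the new clones taking part. A run of depth $0$ is a single trajectory.

Put $G_{-1}^i(t)=A$. The algorithm is as follows.

- *Step $k$, for $k=0,\dots,K-1$.* Simulate on $[0,T]$ $R$ independent batches, each made of $n$ independent runs of depth $k$. For $t\in[t_i,t_{i+1}]$, say that a batch *dominates* $(t,x)$ if at least $n$ of its particles were present at time $t_i$ and lie in ${\uparrow}x$ at time $t$. Define
$$G_k^i(t)=G^i_{k-1}(t)\cup\{x:\text{at least }R/2\text{ batches dominate }(t,x)\}.$$

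- *Last step.* Simulate $N$ independent runs of depth $K$. Stop each particle at $\tau_B$, after any splits occurring at that instant. For each run, compute
$$Y=\sum_{\text{particles with }\tau_B<\zeta}2^{-\ell_{\tau_B}}.$$
The estimate $\hat\alpha$ is the average of these $N$ values.

Each $G_k$ is a level, because it is obtained from finitely many continuous paths by unions and intersections. The levels do not depend on $B$, so the same ones can be used for any target.

## 3. ACCURACY

We use two classical consequences of ($\mathscr H$). First, solutions driven by the same Brownian motions from ordered initial points remain ordered [13]. Second, before freezing, $X_t$ has a density for every $t>0$ [12].

Let $q(t,x)$ be the probability of $\{\tau_B<\zeta\}$ for the process started from $x$ at time $t$. It vanishes on $A$, and by the first property it is nondecreasing in $x$. Put $\bar\alpha=\max(\alpha,2^{-K})$.

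**Theorem 1.** *Under ($\mathscr H$), for every dimension, target and time step, $\mathbb E[\hat\alpha]=\alpha$. Moreover, for all $\delta>0$,*
$$\mathbb P\big(|\hat\alpha-\alpha|>\delta\bar\alpha\big)\le\frac{16(K+1)}{N\delta^2}+2^{-K}.$$

The proof uses three lemmas. In the first two, the levels are fixed.

**Lemma 1.** *Let $S$ be a stopping time, and let $f\ge0$ be a functional of the path up to $S$. In a run, the sum of $f$ over the particles present at their own time $S$ has expectation $\mathbb E[2^{\ell_S}f(X)]$.*

*Proof.* Suppose first that nobody is deleted. A particle is then described by a binary word, which records at each split of its lineage whether it follows the parent (letter $0$) or the clone (letter $1$). These words have length at most $kT/h$. By the strong Markov property, the path obtained by following any fixed sequence of letters is a copy of $X$.

Call a split to index $j$ *open* at time $t$ if the index has remained at least $j$ since that split. Exactly $\ell_t$ splits of a lineage are open at time $t$, one for each of the values $1,\dots,\ell_t$. The deletion rule says that a particle is present if and only if its word has a $0$ at every split that is not open. A given path therefore admits $2^{\ell_S}$ words at time $S$. Summing over words gives the result. □

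Put $\theta_j=16\cdot2^j\bar\alpha$. We say that $G_j$ is *good* for $B$ if $q\le\theta_j$ on $\Gamma_j$.

**Lemma 2.** *In a run of depth $k$, $\mathbb E[Y]=\alpha$. If $G_0,\dots,G_{k-1}$ are good and $\bar\alpha\ge2^{-k}$, then*
$$\mathbb E[Y^2]\le16(k+1)\bar\alpha^2.$$

*Proof.* Write $\tau=\tau_B$ and $E=\{\tau<\zeta\}$. The first assertion follows from Lemma 1.

By the same lemma, the diagonal terms of $Y^2$ have expectation $\mathbb E[2^{-\ell_\tau}\mathbf 1_E]$. If $E$ occurs with $\ell_\tau=j<k$, then (1) gives $1=q(\tau,X_\tau)\le\theta_j$. Hence $2^{-\ell_\tau}\le16\bar\alpha$ on $E$, and this is also true when $\ell_\tau=k$. The diagonal thus contributes at most $16\alpha\bar\alpha$.

Now consider pairs of words that first differ at the $s$th split. Let $S\le\tau$ be the time of this split, and let $j$ be the index that it creates. Given the path up to $S$ and a prefix $w\in\{0,1\}^{s-1}$, let $a(w0)$ and $a(w1)$ be the expected contributions to $Y$ of the two branches. The branches are conditionally independent, and the law of the common path does not depend on $w$. So these pairs contribute
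$$2\,\mathbb E\Big[\sum_w a(w1)\,a(w0)\Big].$$

The branch $w1$ contributes only if the split is still open at $\tau$. In that case there are $2^{\ell_\tau-j}$ admissible continuations of the word. Therefore
$$a(w1)\le2^{-j}\,\mathbb P(E,\ \text{split }s\text{ is open at }\tau\mid\mathcal F_S).$$
On the other hand, there are $2^{\ell_\tau}$ admissible words in all. Together with (1), this gives
$$\sum_wa(w0)\le\sum_w\big(a(w0)+a(w1)\big)=q(S,X_S)\le\theta_{j-1}.$$
For each $j$, at most one split to index $j$ is open at $\tau$. Summing over $s$, the off-diagonal terms contribute at most
$$2\alpha\sum_{j=1}^k2^{-j}\theta_{j-1}=16k\alpha\bar\alpha.\qquad\square$$

**Lemma 3.** *For any target and any $k\le K$, the levels $G_0,\dots,G_{k-1}$ built by the algorithm are all good with probability at least $1-k2^{-2K}$.*

*Proof.* We start from the maximal inequality
$$\mathbb P_{t,x}\big(q(s,X_s)>\theta\text{ for some }s\ge t\big)\le q(t,x)/\theta.\tag{2}$$
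The strong Markov property gives this bound for the probability of hitting any compact subset of $\{q>\theta\}$. The hitting probability of a Borel set is the supremum of those of its compact subsets [2, Section I.10], so (2) follows.

Condition on good levels $G_0,\dots,G_{k-1}$, with $k<K$, and consider Step $k$. A *sojourn* is a maximal time interval during which a particle has index $k$. Call it *high* if $q(t,X_t)>\theta_k$ at some time in it.

Let $H$ be the number of high sojourns of a single copy of $X$. By (2), $\mathbb P(H\ge1)\le\alpha/\theta_k$. By (1), every sojourn after the first starts at a point where $q\le\theta_{k-1}=\theta_k/2$. Apply (2) at the start of the first sojourn following the $r$th high one. We obtain $\mathbb P(H\ge r+1)\le\mathbb P(H\ge r)/2$, whence
$$\mathbb E[H]\le2\alpha/\theta_k\le2^{-k}/8.$$

A particle neither splits nor disappears during a sojourn. Lemma 1, applied at the starting times of the successive sojourns, shows that a run contains $2^k\mathbb E[H]\le1/8$ high sojourns on average. So a batch contains $n$ or more of them with probability at most $1/8$. The probability that at least $R/2$ batches do so is at most
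$$2^R8^{-R/2}=2^{-2K}.$$

Suppose now that $q(t,x)>\theta_k$ for some $(t,x)\in\Gamma_k$. This point is not in $\Gamma_{k-1}$, so at least $R/2$ batches dominate it. By monotonicity, $q>\theta_k$ at each of the dominating particles. These particles are thus outside $\Gamma_{k-1}$, and by (1) their index is $k$. Each of these batches therefore contains $n$ distinct high sojourns.

Hence $G_k$ fails to be good with conditional probability at most $2^{-2K}$. The lemma follows by induction. □

*Proof of Theorem 1.* Unbiasedness holds conditionally on the levels, by Lemma 2. By Lemma 3, all $K$ levels are good except on an event of probability at most $K2^{-2K}\le2^{-K}$. When they are good, we apply Lemma 2 with $k=K$ and Chebyshev's inequality. □

## 4. COST

The *cost* is the total time simulated over all steps and all particles. Frozen particles cost nothing. Define
$$\mu_t(\cdot)=\mathbb P(X_t\in\cdot\,,\ \zeta>t),\qquad D_t(x)=\mu_t({\uparrow}x),$$
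and define the *width* of the process by
$$\mathcal W_K=\sup_{t\le T}\int\frac{\mu_t(dx)}{\max(D_t(x),2^{-K})}.$$

**Theorem 2.** *Under ($\mathscr H$), there exists $h_0>0$, depending on the process and on $K$, such that for $h\le h_0$ the expected cost is at most*
$$(2048K^3+N)\,(3+4\mathcal W_K)\,T.$$

Lemma 3 says that the levels are not too high. We now need to know that they are not too low. The point is that lying above $x$ at time $t_i$ is itself a target, so Section 3 applies to it.

**Lemma 4.** *If $k<K$ and $D_{t_i}(x)\ge2^{1-k}$, then $\mathbb P(x\notin G_k^i(t_i))\le K2^{-2K}$.*

*Proof.* Take $B=\{t_i\}\times{\uparrow}x$, so that $\alpha=\bar\alpha=D_{t_i}(x)$. By Lemma 3, the first $k$ levels are good for $B$ except with probability $k2^{-2K}$. Condition on such levels. We may assume that $x\notin G^i_{k-1}(t_i)$.

At Step $k$, every particle in ${\uparrow}x$ at time $t_i$ then has index $k$. A run thus contains exactly $2^kY$ such particles. By Lemma 2 and Chebyshev's inequality, the average of $Y$ over a batch is less than $\alpha/2$ with probability at most $64K/n=1/8$. Otherwise the batch has at least $2^kn\alpha/2\ge n$ particles in ${\uparrow}x$, and it dominates $(t_i,x)$. As before, the probability that at least $R/2$ batches fail is at most $2^{-2K}$. □

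*Proof of Theorem 2.* There are $KRn+N=2048K^3+N$ runs. By Lemma 1, each has expected cost at most
$$\int_0^T\mathbb E[2^{\ell_t};\,\zeta>t]\,dt,$$
where $X$ is independent of the levels. For $t\in[t_i,t_{i+1})$, we have
$$2^{\ell_t}\le1+\sum_{j<K}2^j\,\mathbf 1\{e_j^i\le t_{i+1}\}.$$

We first count the trajectories that are already outside $G^i_j$ at time $t_i$. By Lemma 4,
$$\sum_{j<K}2^j\,\mathbb P\big(X_{t_i}\notin G^i_j(t_i),\,\zeta>t_i\big)\le\sum_{j<K}2^j\mu_{t_i}\{D_{t_i}<2^{1-j}\}+K2^{-K}\le4\mathcal W_K+1.$$

Suppose next that $\zeta>t_i$, that $X_{t_i}\in G^i_j(t_i)$, and that $X$ leaves $G_j^i$ before $t_{i+1}$. Then some particle from Steps $0$ to $K-1$ lies above $X$ at time $t_i$ but not throughout $[t_i,t_{i+1}]$. Here both paths may be continued without freezing, because a particle above $X$ cannot enter $A$ before $X$ does.

Let $\varepsilon_i(h)$ be the probability of such a change of order for two independent unfrozen copies of $X$. By Lemma 1, the event just described has probability at most $KRn2^K\varepsilon_i(h)$.

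At any fixed $t>0$, two independent copies almost surely differ in every coordinate. By continuity of the paths, $\varepsilon_{\lfloor t/h\rfloor}(h)\to0$ as $h\to0$. Dominated convergence then gives $h\sum_i\varepsilon_i(h)\to0$. For small $h$, these events therefore add at most $T$ to the expected cost of a run. □

## 5. A CORRELATION INEQUALITY AND THE WIDTH

In this section we fix $t>0$, and write $\mu=\mu_t$ and $D=D_t$. The boundary of an up-set is Lebesgue negligible, hence $\mu$-negligible.

**Theorem 3.** *Assume ($\mathscr H$). Let $U_1,\dots,U_m$ be up-sets, with $m\ge2$, and let $V$ be the set of points that belong to at least two of them. If $d\le2$, or if $m=2$, then*
$$\prod_{l=1}^m\mu(U_l)\le\mu(V)^{m-1}.\tag{3}$$

For $m=2$, this is the classical positive correlation of increasing events [15, 16]. For $m\ge3$, it is a planar phenomenon. Indeed, three independent Brownian coordinates give three half-spaces of small probability $\beta$ with $\mu(V)\le3\beta^2$, which contradicts (3).

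The idea is to steer $m$ copies of the process into the sets $U_l$, and to let $m-1$ other copies follow them into $V$ without spending more entropy. This requires a rule for deciding who follows whom.

Given points $x_1,\dots,x_m$ and $z_1,\dots,z_{m-1}$, put
$$\mathcal N(J)=\{l:x_l\le z_j\text{ for some }j\in J\}.$$
We say that $z$ *covers* $x$ if $|\mathcal N(J)|\ge|J|+1$ for every nonempty $J\subset\{1,\dots,m-1\}$. Raising one of the $z_j$ preserves this property. So does applying the same nondecreasing map to all the points. Let $\mathbf e_i$ denote the $i$th basis vector.

**Lemma 5.** *Let $d\le2$ or $m=2$, and suppose that $z$ covers $x$. Fix $l$, $i$ and $\varepsilon>0$, and assume that none of the points has its $i$th coordinate in $(x_l^i,x_l^i+\varepsilon)$. Put*
$$I=\{j:z_j\ge x_l,\ z_j^i=x_l^i\}.$$
*If $I\neq\emptyset$, the points $z_j$, $j\in I$, have a least element $z_{j_0}$, called the follower of $x_l$. If we move $x_l$ and its follower, when there is one, by $\varepsilon\mathbf e_i$, then $z$ still covers $x$.*

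*Proof.* The least element exists because these points lie on a line parallel to an axis, or because there is only one of them.

The only relations destroyed by the move are $x_l\le z_j$ for $j\in I\setminus\{j_0\}$. So $\mathcal N(J)$ can lose only the element $l$, and only if $J$ contains such a $j$ but not $j_0$. In that case $z_{j_0}\le z_j$, so that before the move
$$|\mathcal N(J)|=|\mathcal N(J\cup\{j_0\})|\ge|J|+2.\qquad\square$$

An *elementary kernel* on the lattice $\eta\mathbb Z^d$ has one of two forms, for some coordinate $i$:

- it moves $x$ to $x+\eta\mathbf e_i$ with probability $p(x)$, and otherwise leaves it in place;
- it leaves $x$ in place with probability $p(x)$, and otherwise moves it to $x-\eta\mathbf e_i$.

In both cases, $p$ is required to be nondecreasing in the coordinates other than $i$.

Call nonnegative bounded functions $(f_1,\dots,f_m,g)$ on the lattice *admissible* if the $f_l$ are nondecreasing and
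$$\prod_{l=1}^mf_l(x_l)\le\prod_{j=1}^{m-1}g(z_j)\qquad\text{whenever }z\text{ covers }x.$$

**Lemma 6.** *Let $d\le2$ or $m=2$. Admissibility is preserved when an elementary kernel $Q$ is applied to all the functions. It is also preserved when they are all multiplied by the indicator of an up-set.*

*Proof.* The second assertion holds because each $z_j$ lies above some $x_l$.

For the first, write a step of $Q$ as
$$x\mapsto\Phi\big(x+\xi\tfrac\eta2\mathbf e_i\big),$$
where $\xi$ is Bernoulli with parameter $p(x)$. The map $\Phi$ rounds the $i$th coordinate up to the lattice and, for the second form, then subtracts $\eta$ from it. It is nondecreasing. Generating $\xi$ from a common uniform variable shows that $Qf_l$ is nondecreasing.

Let $\mathrm H(\pi|p)$ be the relative entropy between Bernoulli laws. We use Gibbs' inequality
$$\log\big(pa_1+(1-p)a_0\big)\ge\pi\log a_1+(1-\pi)\log a_0-\mathrm H(\pi|p),\tag{4}$$
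with the convention $0\log0=0$. Equality holds for $\pi=pa_1/(pa_1+(1-p)a_0)$.

Let $z$ cover $x$. We may assume that $Qf_l(x_l)>0$ for all $l$. Let $\pi_l$ give equality in (4) for $\log Qf_l(x_l)$. Since $f_l$ is nondecreasing, $\pi_l\ge p(x_l)$. Relabel so that $\pi_1\ge\dots\ge\pi_m$.

Apply Lemma 5 with $\varepsilon=\eta/2$ to $x_1,\dots,x_m$ in turn. A follower leaves the lattice when it moves, so no $z_j$ is used twice. Set
$$\pi'_j=\begin{cases}\max(\pi_l,p(z_j))&\text{if }z_j\text{ follows }x_l,\\ p(z_j)&\text{if }z_j\text{ follows nobody.}\end{cases}$$
In the first case, $z_j\ge x_l$ and $z_j^i=x_l^i$, so $p(z_j)\ge p(x_l)$. As $\mathrm H(\pi|p)$ is nonincreasing in $p\in[0,\pi]$, it follows that
$$\sum_j\mathrm H(\pi'_j|p(z_j))\le\sum_l\mathrm H(\pi_l|p(x_l)).\tag{5}$$

Take a single uniform variable $u$ on $(0,1)$, and put
$$\tilde x_l=\Phi\big(x_l+\mathbf 1_{\{u<\pi_l\}}\tfrac\eta2\mathbf e_i\big),\qquad\tilde z_j=\Phi\big(z_j+\mathbf 1_{\{u<\pi'_j\}}\tfrac\eta2\mathbf e_i\big).$$
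For every value of $u$, the $x_l$ that are raised form an initial segment of $x_1,\dots,x_m$, and all their followers are raised too. Hence $\tilde z$ covers $\tilde x$. By (4), admissibility and (5),
$$\begin{aligned}\sum_j\log Qg(z_j)&\ge\mathbb E\sum_j\log g(\tilde z_j)-\sum_j\mathrm H(\pi'_j|p(z_j))\\&\ge\mathbb E\sum_l\log f_l(\tilde x_l)-\sum_l\mathrm H(\pi_l|p(x_l))=\sum_l\log Qf_l(x_l).\qquad\square\end{aligned}$$

*Proof of Theorem 3.* The functions $(\mathbf 1_{U_1},\dots,\mathbf 1_{U_m},\mathbf 1_V)$ are admissible, since each $z_j$ lies above at least two of the $x_l$. Also, $z$ covers $x$ when all $2m-1$ points coincide. By Lemma 6 and backward induction, (3) holds for every chain that starts from a lattice point, moves by elementary kernels and is killed on a down-set.

We approximate $X$ by such chains. Take the time step $\gamma=\eta^5$. At each time $s\in\gamma\mathbb N$, apply for each $i$ in turn an upward and a downward kernel, with probabilities of moving
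$$\gamma\Big(\frac{\sigma_i(s,x^i)^2}{2\eta^2}+\frac{b_i^{\pm}(s,x)}{\eta}\Big),$$
where $b_i^\pm$ are the positive and negative parts of $b_i$. By cooperativity, these kernels are elementary for small $\eta$.

The increments are $O(\eta)$, and their mean and covariance per unit time converge uniformly to $b$ and $\operatorname{diag}(\sigma_i^2)$. By the diffusion approximation theorem [23, Theorem 11.2.3], with time as an extra coordinate, the unkilled chains started near $x_0$ converge in law to the unfrozen diffusion. We may assume that the convergence is almost sure and uniform on $[0,T]$.

Kill the chains on $A_\varepsilon=A+(\varepsilon,\dots,\varepsilon)$, whose interior contains $A$. If $X$ avoids $A_\varepsilon$ up to time $t$ and ends in the interior of $U_l$, then so do the chains eventually. If infinitely many chains avoid $A_\varepsilon$ and end in $V$, then $X$ avoids $A$ and ends in $\overline V$. Fatou's lemma gives
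$$\prod_l\mathbb P\big(X\text{ avoids }A_\varepsilon\text{ on }[0,t],\ X_t\in\operatorname{int}U_l\big)\le\mu(\overline V)^{m-1}.$$
We conclude by letting $\varepsilon\to0$, since the boundaries of $U_l$ and $V$ are negligible. □

**Theorem 4.** *Assume ($\mathscr H$). There is a constant $c_d$, depending only on $d$, such that for $0<u\le1$,*
$$\mu\{D\le u\}\le\begin{cases}u&\text{if }d=1,\\ e\,u\,(2+\log(1/u))^2&\text{if }d=2,\\ c_d\sqrt u&\text{if }d\ge3.\end{cases}$$
*Consequently $\mathcal W_K$ is at most $K+1$, $(K+2)^3$ and $1+2c_d2^{K/2}$ in these three cases.*

*Proof.* Put $F=\{D\le u\}$, which is an up-set, and assume that $\beta=\mu(F)>0$. If $d=1$, then $F$ is a nested union of half-lines of mass at most $u$, so $\beta\le u$.

Let $d=2$. Cut $F$ into $m$ pieces of mass $\beta/m$ by $m-1$ lines parallel to $(1,1)$. Let $U_l$ be the smallest up-set containing the $l$th piece.

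Suppose that $z$ lies above points $x$ and $y$ from different pieces. The broken line from $x$ to $x\vee y$ to $y$ stays in $F$ and below $z$, and it meets one of the cutting lines. Hence $z\in{\uparrow}w$ for some $w\in F$ on that line. Along a given cutting line, the sets ${\uparrow}w$, $w\in F$, are nested and have mass at most $u$. Therefore $\mu(V)\le(m-1)u$, and (3) yields
$$(\beta/m)^m\le(mu)^{m-1},\qquad\text{so that}\qquad\beta\le m^2u^{1-1/m}.$$
It remains to take $m=\max(2,\lceil\log(1/u)\rceil)$.

Let $d\ge3$, and put $M=2^{2^{d-1}}+1$. Every real sequence of length $r^2+1$ has a monotone subsequence of length $r+1$ [11]. Sort any $M$ points by their first coordinate, and apply this fact to each of the other coordinates. We obtain three points that are monotone in every coordinate. The middle one lies below the maximum of the other two.

So if $x,y,y'$ are independent with law $\nu=\mu(\cdot\cap F)/\beta$, exchangeability gives
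$$\mathbb P(x\le y\vee y')\ge M^{-3}.$$
For $I\subset\{1,\dots,d\}$, let $U_I(x)=\{y:y^i\ge x^i\text{ for all }i\in I\}$. If $x\le y\vee y'$, then $y\in U_I(x)$ and $y'\in U_{I^c}(x)$ for some $I$. By (3) with $m=2$, we have $\mu(U_I(x))\,\mu(U_{I^c}(x))\le D(x)$. Hence
$$M^{-3}\le\sum_I\int\nu(U_I(x))\,\nu(U_{I^c}(x))\,\nu(dx)\le\frac{2^du}{\beta^2},$$
and we may take $c_d=2^{d/2}M^{3/2}$.

The bounds on the width follow from
$$\int\frac{d\mu}{\max(D,2^{-K})}\le1+\int_{2^{-K}}^1\mu\{D\le u\}\,\frac{du}{u^2},$$
and from the fact that the left side equals $1$ at $t=0$. □

Theorems 1, 2 and 4 together give the upper bounds announced in the introduction.

**Corollary 1.** *Assume ($\mathscr H$). Let $0<\delta\le1$ and $N=\lceil128(K+1)/\delta^2\rceil$. For every $h$,*
$$\mathbb P\big(|\hat\alpha-\alpha|\le\delta\max(\alpha,2^{-K})\big)\ge3/4.$$
*For all small enough $h$, the expected cost is at most*
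$$C_d\,T\,\Big(K^3+\frac K{\delta^2}\Big)\times\begin{cases}K&\text{if }d=1,\\K^3&\text{if }d=2,\\2^{K/2}&\text{if }d\ge3,\end{cases}$$
*where $C_d$ depends only on $d$.*

**Remark.** The algorithm pays only for the actual width. For instance, if $A=\emptyset$ and the coordinates are independent, then $D_t$ factorizes and $\mathcal W_K\le(K+1)^d$.

## 6. LOWER BOUNDS

A *black-box algorithm* may request finitely many trajectories, adaptively and at random. Each may start from any point $(t,x)$, be observed continuously, and be interrupted at a stopping time. The cost is again the simulated time.

Below, the algorithm may know the whole family of processes, and it is ignorant only of which member is being simulated. The families are finite, so in case (i) a single time step makes Corollary 1 valid for all their members.

**Theorem 5.** *There is a constant $c>0$ with the following property. For every $K\ge10$, and in each of the two cases below, there is a finite family of processes with common $x_0$, $T=2$, $A=\emptyset$ and $B$, and with $2^{-K}\le\alpha\le2^{6-K}$. Any black-box algorithm satisfying $\mathbb P(|\hat\alpha-\alpha|\le\alpha/2)\ge3/4$ on the whole family has, on one member, expected cost at least*

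*(i) $c\,2^{K/2}/K$, where $d=3$ and the processes satisfy ($\mathscr H$);*

*(ii) $c\,2^K/K$, where $d=2$ and the processes satisfy ($\mathscr H$) except for cooperativity.*

Adding independent Brownian coordinates extends both statements to higher dimensions.

**Lemma 7.** *Consider $m+1$ processes with the same diffusion coefficients, with drifts $b^{(0)},\dots,b^{(m)}$, and with probabilities $\alpha_j>3\alpha_0$ for $j\ge1$. Suppose that the functions*
$$\sum_i\big(b_i^{(j)}-b_i^{(0)}\big)^2/\sigma_i^2,\qquad1\le j\le m,$$
*are bounded by $v^2$ and are nonzero on disjoint sets. Then an algorithm with the accuracy required in Theorem 5 has expected cost at least $m\log3/v^2$ on process $0$.*

*Proof.* Let $S_j$ be the simulated time spent in the $j$th set. By Girsanov's theorem and the chain rule, the relative entropy of all the observations under process $0$ with respect to process $j$ is at most $v^2\,\mathbb E_0[S_j]/2$.

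The event $\{\hat\alpha\le3\alpha_0/2\}$ has probability at least $3/4$ under process $0$, and at most $1/4$ under process $j$. The entropy is therefore at least $\mathrm H(\tfrac34|\tfrac14)=\tfrac12\log3$. We conclude by summing over $j$. □

*Proof of Theorem 5.* Put $p=25\cdot2^{-K}$. Let $Z$ be standard normal, and define $r$ and $r'$ by
$$\mathbb P(Z>r)=p,\qquad\mathbb P(Z>r')=p/20.$$
Then $r'^2\le2K\log2$. Write $\chi(y)=\min(1,\max(y,0))$.

(i) The third coordinate will trigger rare transitions, which the first two coordinates record as pairwise incomparable points.

Let $m=\lfloor(10p)^{-1/2}\rfloor$ and $x_0=(0,-m-1,0)$. For parameters $\varepsilon$ and $\lambda$, take
$$\sigma_1=\sigma_2=\varepsilon,\qquad\sigma_3(t)=e^{\lambda\min(t,1)}.$$
For $1\le j\le m$, put $s_j=j/(m+1)$ and $\rho_j^2=\int_0^{s_j}\sigma_3^2$, and let
$$w_j(t,x)=\varepsilon^{-2}\,\chi\Big(1-\frac{|t-s_j|}\varepsilon\Big)\,\chi\Big(\frac{x^3-r\rho_j}\varepsilon\Big).$$
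All members of the family share the drifts
$$b_1=\sum_jw_j\,\chi(j-x^1),\qquad b_2=\sum_jw_j\,\chi(-j-x^2).$$

Next, let
$$\psi_j(x)=\chi\big(2+4\min(x^1-j,\,x^2+j)\big).$$
Let $\varphi_0$ be the second largest of $\psi_1,\dots,\psi_m$, and let $\varphi_j=\max(\varphi_0,\psi_j)$ for $j\ge1$. Process $j\in\{0,\dots,m\}$ has third drift
$$b_3^{(j)}=2r'e^\lambda(t-1)^+\varphi_j(x).$$
All these processes satisfy ($\mathscr H$). The target is $B=\{2\}\times\{x^3\ge r'e^\lambda\}$.

On $[0,1]$, the coordinate $X^3$ is a centred Gaussian process. Say that $j$ is *triggered* if $X^3_{s_j}>r\rho_j$. Each of these events has probability $p$. They become independent as $\lambda\to\infty$, since the correlations $\rho_i/\rho_j$, $i<j$, tend to $0$.

Let $\varepsilon\to0$ with $\lambda$ fixed. If $j$ is not triggered, then almost surely $w_j$ eventually vanishes along the path. If $j$ is triggered, the time integral of $w_j$ is eventually $1/\varepsilon$, and in the limit $(X^1,X^2)$ is replaced by its maximum with $(j,-j)$. Thus, uniformly on $[1,2]$, $(X^1,X^2)$ converges to the maximum $\Xi$ of $(0,-m-1)$ and the triggered points $(j,-j)$. Letting then $\lambda\to\infty$, we get
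$$\alpha_j\longrightarrow\mathbb P\big(Z+r'\varphi_j(\Xi)\ge r'\big),$$
where $Z$ and the $m$ triggers are independent.

We have $\varphi_0(\Xi)=0$ unless two indices are triggered, an event of probability at most $(mp)^2/2\le p/20$. When at most one index is triggered, $\varphi_j(\Xi)$ is the indicator that $j$ is triggered. Since $mp\le1/10$, the limit of $\alpha_0$ lies in $[p/20,\,p/10]$, and that of $\alpha_j$ lies in $[0.45p,\,1.1p]$ for $j\ge1$.

For suitable $\lambda$ and $\varepsilon$, all the probabilities are therefore in the required range, and $\alpha_j>3\alpha_0$. Moreover, $\varphi_j\ne\varphi_0$ only where $\psi_j$ is strictly larger than all the other $\psi_i$, and these sets are disjoint. Lemma 7 with $v=2r'$ gives (i).

(ii) Take $x_0=0$, $\sigma_1(t)=\max(1-t,\varepsilon)$, $\sigma_2=1$ and $b_1=0$. As $\varepsilon\to0$, the coordinate $X^1$ becomes constant on $[1,2]$, with a centred Gaussian law of variance $1/3$.

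Choose $m=\lfloor1/(2p)\rfloor$ disjoint intervals of mass $2p$ for this law. Let $\psi_j$ be a Lipschitz function with values in $[0,1]$, which vanishes outside the $j$th interval and equals $1$ on a subinterval of mass $p$. Put $\psi_0=0$ and
$$b_2^{(j)}=2\sqrt2\,r'(t-1)^+\psi_j(x^1),\qquad B=\{2\}\times\{x^2\ge\sqrt2\,r'\}.$$
Then $\alpha_0=p/20$, and for $j\ge1$ the limit of $\alpha_j$ lies in $[p/2,\,2.05p]$. For small $\varepsilon$, Lemma 7 with $v=2\sqrt2\,r'$ gives (ii). □

## 7. COMPARISON WITH EXISTING WORK

### 7.1. Splitting with a Given Importance Function

Splitting goes back to Kahn and Harris [17]. Since [7], its adaptive form has been studied in any dimension, for an importance function supplied by the user. It is unbiased in great generality [4].

For the last particle version, Cérou, Delyon, Guyader and Rousset [6] proved a central limit theorem. The asymptotic relative variance lies between $\log(1/\alpha)$ and $2(1-\alpha)/\alpha$, depending on the importance function. Cérou, Martel and Rousset [8] computed its exponential rate for small noise, and characterized the importance functions for which that rate vanishes. Dean and Dupuis [10] obtain efficient schemes from subsolutions of a Hamilton–Jacobi equation, which must be constructed from the model. Bréhier and Lelièvre [5] discuss the choice of time-dependent importance functions for fixed horizons.

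These works need no monotonicity. Corollary 1 does, but in exchange it needs no importance function, and its bounds are uniform over the class. Theorem 5(ii) shows that a uniform guarantee of this kind requires some structural assumption.

### 7.2. Ranks and Monotonicity

The deletion rule is that of RESTART [24], and is close to the ticketed scheme of Hairer and Weare [14]. Quantile Diffusion Monte Carlo [25] also uses ranks at each time. They are the ranks of a prescribed scalar coordinate, and that paper leaves the error analysis open.

Cheng and Weare [9] prove relative error bounds for temporal difference estimators on finite state spaces. Bousquet [3] uses monotonicity for static problems with known input laws.

The idea of sampling a point in proportion to its largest possible relative contribution is sensitivity sampling, due to Langberg and Schulman [18]. Our width is a total sensitivity for increasing events. The additional difficulty here is to learn the sensitivities from the simulation, with a cost that does not grow as the time grid is refined. This is the role of Lemmas 3 and 4.

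### 7.3. Correlation Inequalities

The case $m=2$ of Theorem 3 belongs to the theory of Harris [15] and of Herbst and Pitt [16]. Inequalities for more functions were proved by Ahlswede and Daykin [1] and by Rinott and Saks [22]. Applied to a measure, they require a lattice condition that monotone dynamics do not preserve in general [20].

Proving a functional inequality by coupling entropy-optimal controls is a method of Borell and Lehec; see [19]. The condition $|\mathcal N(J)|\ge|J|+1$ is Lovász's strengthening of Hall's condition [21]. We are not aware of an earlier statement of (3) for $m\ge3$.

## 8. CONCLUSION

For increasing events of diffusions satisfying ($\mathscr H$), the levels of a splitting algorithm can be drawn by the trajectories themselves, with an error bound that does not depend on the model. For a small enough time step, the worst-case cost is polylogarithmic up to dimension two. In every fixed higher dimension, it is the square root of the naive cost, up to logarithms.

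Some limits remain. The powers of the logarithm are not optimized, and the constant $c_d$ grows doubly exponentially. The cost counts simulated time, and not the comparisons between particles. The threshold $h_0$ depends on the process, although the error bound does not involve it. Finally, we do not know whether the planar bound persists when the two noises are correlated.

## REFERENCES

1. Ahlswede, R., and Daykin, D.E. 1978. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43:183–185.
2. Blumenthal, R.M., and Getoor, R.K. 1968. *Markov Processes and Potential Theory*. Academic Press, New York.
3. Bousquet, N. 2012. Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. *Ann. Fac. Sci. Toulouse Math.* 21:557–591.
4. Bréhier, C.-E., Gazeau, M., Goudenège, L., Lelièvre, T., and Rousset, M. 2016. Unbiasedness of some generalized adaptive multilevel splitting algorithms. *Ann. Appl. Probab.* 26:3559–3601.
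5. Bréhier, C.-E., and Lelièvre, T. 2019. On a new class of score functions to estimate tail probabilities of some stochastic processes with adaptive multilevel splitting. *Chaos* 29:033126.
6. Cérou, F., Delyon, B., Guyader, A., and Rousset, M. 2019. On the asymptotic normality of adaptive multilevel splitting. *SIAM/ASA J. Uncertain. Quantif.* 7:1–30.
7. Cérou, F., and Guyader, A. 2007. Adaptive multilevel splitting for rare event analysis. *Stoch. Anal. Appl.* 25:417–443.
8. Cérou, F., Martel, S., and Rousset, M. 2022. Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics. arXiv:2212.04750.
9. Cheng, X., and Weare, J. 2024. The surprising efficiency of temporal difference learning for rare event prediction. *Advances in Neural Information Processing Systems* 37.
10. Dean, T., and Dupuis, P. 2009. Splitting for rare event simulation: a large deviation approach to design and analysis. *Stochastic Process. Appl.* 119:562–587.
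11. Erdős, P., and Szekeres, G. 1935. A combinatorial problem in geometry. *Compositio Math.* 2:463–470.
12. Friedman, A. 1975. *Stochastic Differential Equations and Applications*, Vol. 1. Academic Press, New York.
13. Geiß, C., and Manthey, R. 1994. Comparison theorems for stochastic differential equations in finite and infinite dimensions. *Stochastic Process. Appl.* 53:23–35.
14. Hairer, M., and Weare, J. 2014. Improved diffusion Monte Carlo. *Comm. Pure Appl. Math.* 67:1995–2021.
15. Harris, T.E. 1977. A correlation inequality for Markov processes in partially ordered state spaces. *Ann. Probab.* 5:451–454.
16. Herbst, I., and Pitt, L. 1991. Diffusion equation techniques in stochastic monotonicity and positive correlations. *Probab. Theory Related Fields* 87:275–312.
17. Kahn, H., and Harris, T.E. 1951. Estimation of particle transmission by random sampling. *National Bureau of Standards Appl. Math. Series* 12:27–30.
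18. Langberg, M., and Schulman, L.J. 2010. Universal ε-approximators for integrals. In: *Proceedings of the 21st ACM–SIAM Symposium on Discrete Algorithms*, 598–607.
19. Lehec, J. 2013. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* 49:885–899.
20. Liggett, T.M. 2006. Conditional association and spin systems. *ALEA* 1:1–19.
21. Lovász, L. 1970. A generalization of Kőnig's theorem. *Acta Math. Acad. Sci. Hungar.* 21:443–446.
22. Rinott, Y., and Saks, M. 1993. Correlation inequalities and a conjecture for permanents. *Combinatorica* 13:269–277.
23. Stroock, D.W., and Varadhan, S.R.S. 1979. *Multidimensional Diffusion Processes*. Springer, Berlin.
24. Villén-Altamirano, M., and Villén-Altamirano, J. 1994. RESTART: a straightforward method for fast simulation of rare events. In: *Proceedings of the 1994 Winter Simulation Conference*, 282–289.
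25. Webber, R.J., Plotkin, D.A., O'Neill, M.E., Abbot, D.S., and Weare, J. 2019. Practical rare event sampling for extreme mesoscale weather. *Chaos* 29:053109.
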